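\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\bf Attainable Sample Sizes in Sequential Estimation\\ and Completeness of the Inclusion Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which expected sample size functions can be attained by sequential schemes that meet a given precision requirement with probability at least $1-\delta$. The model is an exponential family with a relatively compact parameter set. The requirement may be interval estimation of any function of the parameter, estimation in a norm, or a choice among hypotheses that need not be separated. The attainable functions are characterized by an integral inequality of Kraft type, up to a factor $1+C/\ln(1/\delta)$ that is uniform in the parameter and in the fineness of the requirement. For a scalar parameter it follows that every valid scheme is matched within this factor, at all parameter values at once, by a multistage rule built from the inclusion principle, exact tail probabilities and Bonferroni's inequality.
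\end{abstract}

\tableofcontents

\section{Introduction}

In simulation, clinical trials and data mining, observations are often collected until an estimate is precise enough. The meaning of ``precise enough'' varies with the application. Chen \cite{Chen08,Chen12,Chen13} proposed one recipe for all such requirements, the inclusion principle: compute a sequence of confidence intervals, and stop once one of them fits inside an interval of the required form. In \cite{Chen13} he showed that, when the margin of error tends to zero at a fixed mean, the fully sequential versions have limiting coverage $1-\delta$ and the sample size of Chow and Robbins \cite{CR}. He suggested that the principle generally yields the best possible efficiency. His comparison, however, is with a normal approximation rather than with competing schemes, and it excludes requirements whose margin degenerates.

For a general requirement there is no uniformly best scheme. Stopping early at one mean uses up error probability that could have been spent at another \cite{Farrell}. Hence the efficiency question has two parts. Which functions $\mu\mapsto\E_\mu N$ are attained by schemes with guaranteed coverage? Can the inclusion principle attain all of them?

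We answer both parts up to a factor $1+C/b$, where $b=\ln(1/\delta)$. Roughly speaking, in a $k$-parameter exponential family with Kullback--Leibler divergence $I$, one can stop after $n(y)$ observations whenever the sample mean is $y$ if and only if
\[
\int_{\{y:\ \text{the decision at $y$ is wrong for }\theta\}} n(y)^{k/2}e^{-n(y)I(y,\theta)}\,dy\ \lesssim\ \delta\qquad\text{for every }\theta ,
\]
and no other scheme, randomized or not, does better than rules of this kind. For a fixed problem with sample sizes of order $b$, the factor $1+C/b$ amounts to a bounded number of observations. The characterization therefore accounts for the terms of order $\sqrt b$ and $\ln b$ as well as the leading term.

Much is known about the leading term. The classical results for tests are due to Schwarz \cite{Schwarz}, Kiefer and Sacks \cite{KS} and Lai \cite{Lai}. Recent work treats several correct answers \cite{DK}, general hypotheses \cite{DS}, and the time at which a confidence sequence reaches a given width \cite{SR,Orabona}. Accuracy to a bounded number of observations, or better, is known for particular problems and criteria. These include the normal fixed-width interval \cite{SW}, Bayes tests of separated hypotheses \cite{L67}, the modified Kiefer--Weiss problem \cite{L76}, finitely many simple hypotheses \cite{L77} and open-ended tests \cite{Pollak}. To our knowledge, the whole set of attainable functions has not been described to this accuracy, and no such result has been uniform over requirements. We borrow several ideas. Adding up error probabilities over different scales is used in \cite{Farrell,CL,DH}. The integrand above is the saddlepoint density of Daniels \cite{Daniels}, up to a bounded factor. The geometric stages, and the bounding of the error probability and the expected sample size by single-stage probabilities, come from \cite{Chen13}.

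Section 2 sets out the problem. Section 3 characterizes the attainable sample sizes and works out an example. Section 4 proves completeness of the inclusion principle, and Section 5 states the limits of the results. All proofs are in the appendices. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Dyadic cubes are half-open, so that any two are nested or disjoint.

\section{Problem Formulation}

Let $X_1,X_2,\dots$ be i.i.d.\ from a regular, minimal natural exponential family on $\R^k$, with densities $\exp\{\eta_\theta\cdot x-\psi(\eta_\theta)\}$ indexed by the mean $\theta$. Put
\[
Y_t=\frac{X_1+\dots+X_t}{t},\qquad I(y,\theta)=(\eta_y-\eta_\theta)\cdot y-\psi(\eta_y)+\psi(\eta_\theta).
\]
Fix a compact convex subset $K$ of the open set of means, and a number $r_0>0$. The parameter set $\Theta$ is any set whose closed $r_0$-neighborhood lies in $K$.

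A \emph{requirement} consists of a measurable space of decisions and, for each $\theta\in\Theta$, a nonempty measurable set $D_\theta$ of correct decisions. Put $A_z=\{\theta\in\Theta:z\in D_\theta\}$. We say that $z$ is \emph{wrong} for $\theta\in\Theta$ if $\theta\notin A_z$. A subset of $\Theta$ is \emph{acceptable} if it is included in some $A_z$. We assume that $\Theta$ is not acceptable, since otherwise no sampling is needed. The requirement has \emph{order} $h$ if a set is acceptable whenever all its subsets of at most $h$ points are. The usual problems have finite order.

\begin{enumerate}
\item[(I)] If decisions are real numbers and each $D_\theta$ is a compact interval, the order is $2$. This covers absolute, relative and mixed error, as in \cite{Chen13} but with closed intervals, for an arbitrary real function of $\theta$. No continuity or lower bound on the margin is needed.
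\item[(II)] If each $D_\theta$ is a compact convex subset of $\R^m$, the order is $m+1$ by Helly's theorem. This covers estimation in any norm.
\item[(III)] If there are $m$ decisions, the order is $m$. This covers tests and selection problems, with or without an indifference zone.
\end{enumerate}

Let $\cF_t$ be generated by $X_1,\dots,X_t$ and an auxiliary randomization. A \emph{scheme} is a stopping time $N$ together with an $\cF_N$-measurable decision $Z$. Its \emph{error probability} is
\[
\sup_{\theta\in\Theta}P_\theta\{N<\infty,\ \theta\notin A_Z\},
\]
and it is \emph{$\delta$-valid} if this is at most $\delta$. Failure to stop is charged to $\E_\mu N$.

Throughout, $b=\ln(1/\delta)$ and $\delta\le\delta_0$. The number $\delta_0$ and the positive constants $c,C,C_0,C_1,\dots$ depend only on the family, $K$, $r_0$ and $h$. They depend in no other way on $\Theta$ or on the requirement. The values of $c$ and $C$ may change from line to line.

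\section{Attainable Sample Sizes}

\subsection{Multistage Sampling Schemes from Profiles}

Define the \emph{stage sizes} by
\[
t_1=1,\qquad t_{\ell+1}=\lceil(1+1/b)\,t_\ell\rceil .
\]
Let $s(t)$ be the integer power of $2$ in $[\,1/\sqrt{bt},\ 2/\sqrt{bt}\,)$. A \emph{profile} is a function $n:\R^k\to\{t_1,t_2,\dots\}\cup\{\infty\}$ such that each set $\{n=t_\ell\}$ is a union of dyadic cubes of side $s(t_\ell)$ contained in $K$. These cubes are its \emph{cells}. A \emph{design} is a profile together with a decision $z(y)$ that is constant on each cell. It defines the following scheme.

\begin{quote}
Stop at the first stage size $t$ with $t\ge n(Y_t)$, and report $z(Y_t)$.
\end{quote}

Let $W_\theta$ be the union of the cells whose decision is wrong for $\theta$. Define
\begin{align}
\cK&=\sup_{\theta\in\Theta}\int_{W_\theta}n(y)^{k/2}e^{-n(y)I(y,\theta)}\,dy,\label{K}\\
S_n(\mu)&=1+\sum_{\ell\ge1}(t_{\ell+1}-t_\ell)\,P_\mu\{n(Y_{t_\ell})>t_\ell\}.\label{S}
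\end{align}
Neither quantity involves a boundary-crossing probability. The second is the bound on the expected sample size in Property (VII) of \cite{Chen13}.

\subsection{Characterization by a Kraft Inequality}

\begin{theorem}\label{main}
There are constants $C_0\ge1$ and $C$ such that the following hold for every requirement of order $h$.
\begin{enumerate}
\item[(i)] If a design has $\cK\le\delta$, then its scheme has error probability at most $C_0\cK$ and expected sample size at most $S_n(\mu)$.
\item[(ii)] For every $\delta$-valid scheme $(N,Z)$ there is a design with $\cK\le\delta/C_0$ and
\begin{equation}\label{dom}
S_n(\mu)\le\Big(1+\frac Cb\Big)\E_\mu N\qquad\text{for all }\mu\in\Theta .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appmain}. Thus, up to the factor $1+C/b$, a function bounds the expected sample size of some $\delta$-valid scheme exactly when it bounds $S_n$ for some design with $\cK\le\delta/C_0$. As in Kraft's inequality for code lengths, a small sample size in one place has to be paid for in others.

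\subsection{Scalar Parameters}

When $k=1$ and $h=2$, the decisions can be eliminated from the criterion. Call $\theta,\theta'\in\Theta$ \emph{incompatible} if $\{\theta,\theta'\}$ is not acceptable. For a profile $n$, define
\[
\cP=\sup_{\theta,\theta'\text{ incompatible}}\ \int_{\{n<\infty\}}\sqrt{n(y)}\,\exp\big(-n(y)\max\{I(y,\theta),I(y,\theta')\}\big)\,dy .
\]

\begin{theorem}\label{pair}
Let $k=1$ and $h=2$, and let $C_0$ be large enough. If a profile has $\cP\le\delta$, then its stopping rule can be given a decision with error probability at most $C_0\cP$. Conversely, for every $\delta$-valid scheme there is a profile with $\cP\le\delta/C_0$ that satisfies \eqref{dom}.
\end{theorem}

The proof is in Appendix \ref{apppair}. As an illustration, consider relative error for a normal mean that may be very close to zero.

\begin{corollary}\label{rel}
Let $X_1\sim N(\mu,1)$ and $\Theta=[\rho,1]$, and require $(1-\eps)Z\le\mu\le(1+\eps)Z$. Uniformly in $0<\eps\le1/2$ and $0<\rho\le1/16$,
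\[
\inf_{\delta\text{-valid schemes}}\ \sup_{\mu\in\Theta}\ \frac{\eps^2\mu^2}{2}\,\E_\mu N
=\Big(1+O\Big(\frac{\ln b}{b}\Big)\Big)\max\Big\{b,\ \eps^2\Big(b+\ln\ln\frac1\rho\Big)\Big\}.
\]
\end{corollary}

The proof is in Appendix \ref{apprel}. Sharing $\delta$ equally among the scales between $\rho$ and $1$ would give $b+\ln\ln(1/\rho)$. The optimal cost shows no iterated logarithm until $\ln\ln(1/\rho)$ is of order $b/\eps^2$, and beyond that point it contains only the fraction $\eps^2$ of it.

\section{Completeness of the Inclusion Principle}

Given confidence sets $\cC_\ell\subseteq\Theta$ computed from $Y_{t_\ell}$, the \emph{inclusion rule} is as follows.

\begin{quote}
Stop at the first stage $\ell$ at which $\cC_\ell\subseteq A_z$ for some decision $z$, and report that decision.
\end{quote}

For measurability, $z$ is the first suitable member of a countable list that is part of the rule. By Bonferroni's inequality, the rule is $\delta$-valid if $\sum_\ell P_\theta\{\theta\notin\cC_\ell\}\le\delta$ for every $\theta$. We use two of the constructions in \cite{Chen13}, with two changes. The confidence coefficients may depend on $\theta$, and the reported value need not be the sample mean.

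\subsection{Using Confidence Sequences from Distribution Functions}

Let $k=1$, and put $F_\ell(y,\theta)=P_\theta\{Y_{t_\ell}\le y\}$ and $G_\ell(y,\theta)=P_\theta\{Y_{t_\ell}\ge y\}$. Choose numbers $\delta^\pm_\ell(\theta)\ge0$ with
\begin{equation}\label{spend}
\sum_\ell\big[\delta_\ell^-(\theta)+\delta_\ell^+(\theta)\big]\le\delta\qquad\text{for all }\theta\in\Theta ,
\end{equation}
and set
\[
\cC_\ell=\{\theta\in\Theta:\ F_\ell(Y_{t_\ell},\theta)>\delta^-_\ell(\theta),\ \ G_\ell(Y_{t_\ell},\theta)>\delta^+_\ell(\theta)\}.
\]
Every such choice gives a $\delta$-valid inclusion rule. The next result shows that essentially no other schemes are needed.

\begin{theorem}\label{cdf}
Let $k=1$. For every $\delta$-valid scheme $(N,Z)$ there is an inclusion rule of this form whose sample size $N'$ satisfies
\[
\E_\mu N'\le\Big(1+\frac Cb\Big)\E_\mu N\qquad\text{for all }\mu\in\Theta .
\]
\end{theorem}

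The proof is in Appendix \ref{appcdf}.

\subsection{Using Confidence Sequences from Large Deviation Theory}

Let $k$ be arbitrary. By Lemma \ref{local} below,
\begin{equation}\label{tail}
P_\theta\{Y_t\in K,\ tI(Y_t,\theta)\ge\beta\}\le C_1\beta^{k/2}e^{-\beta}\qquad(\beta\ge1).
\end{equation}
Choose thresholds $\beta_\ell(\theta)\in[1,\infty]$ with
\begin{equation}\label{spend2}
C_1\sum_\ell\beta_\ell(\theta)^{k/2}e^{-\beta_\ell(\theta)}\le\delta\qquad\text{for all }\theta\in\Theta ,
\end{equation}
where infinite thresholds contribute zero. Set $\cC_\ell=\{\theta\in\Theta:t_\ell I(Y_{t_\ell},\theta)<\beta_\ell(\theta)\}$ if $Y_{t_\ell}\in K$, and $\cC_\ell=\Theta$ otherwise. The resulting inclusion rule is $\delta$-valid.

\begin{theorem}\label{ld}
For every $\delta$-valid scheme $(N,Z)$ there is an inclusion rule of this form whose sample size $N'$ satisfies
\[
\E_\mu N'\le\Big(1+\frac{C\ln b}b\Big)\E_\mu N\qquad\text{for all }\mu\in\Theta .
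\]
\end{theorem}

The proof is in Appendix \ref{appld}.

\subsection{Using a Constant Threshold}

A constant threshold gives a single explicit rule against which every scheme can be compared. For $y\in K$, put
\[
H(y)=\sup_z\ \inf_{\theta\in\Theta\setminus A_z}I(y,\theta).
\]
Let $T_\beta$ be the first stage size $t$ with $Y_t\in K$ and $tH(Y_t)>\beta$. At that time, report a decision for which the inner infimum exceeds both $\beta/t$ and $H(Y_t)/2$.

\begin{theorem}\label{const}
Let $\beta=b-\frac k2\ln b+u$ with $0\le u\le b/3$.
\begin{enumerate}
\item[(i)] Every $\delta$-valid scheme satisfies $\E_\mu T_\beta\le\big(1+C(1+u)/b\big)\E_\mu N$ for all $\mu\in\Theta$.
\item[(ii)] Suppose that $H\ge d$ on $\Theta$, where $0<d\le1/e$. If $u\ge(k+2)\ln b+\ln\ln(1/d)$, then the rule $T_\beta$ is $\delta$-valid.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appconst}. For $k=1$ and $u=0$ we have $\beta=\frac12[\Phi^{-1}(1-\delta/2)]^2+O(1)$, which is the limiting threshold in Section 3.4 of \cite{Chen13}. So that calibration gives a lower bound for all valid schemes, at every mean and for every margin of error. Parts (i) and (ii) together show that if $\ln\ln(1/d)=O(\ln b)$, then one valid rule is optimal at all means up to $1+O(\ln b/b)$.

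\section{Concluding Remarks}

Up to a factor $1+C/\ln(1/\delta)$, the design of a sequential scheme reduces to the choice of a profile and its decisions subject to a bound on \eqref{K}. Randomization, dependence on the whole sample path and exact boundary-crossing calculations gain no more than this factor. For the normal fixed-width interval, halving $\delta$ has an effect of the same order.

The constants have not been computed, and for fixed $\delta$ the results give a bounded factor rather than exact optimality. The parameter must stay in a compact part of the family, so a binomial proportion has to be bounded away from $0$ and $1$. Some bound on the order $h$ is necessary. Indeed, if $\Theta$ has $\lceil1/\delta\rceil$ points and the task is to name one that is not the true mean, a random guess is valid with no data.

\appendix

\section{Preliminary Inequalities}

For a stopping time $T$ and $\mu,\theta\in K$, on the event $\{1\le T<\infty,\ Y_T\in K\}$ we have
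\begin{equation}\label{LR}
\frac{dP_\theta}{dP_\mu}\Big|_{\cF_T}=\exp\{T\,I(Y_T,\mu)-T\,I(Y_T,\theta)\}.
\end{equation}

\begin{lemma}
There is a constant $p>1$ such that, for $y,y',\mu,\theta\in K$ and $t\ge1$,
\begin{gather}
c|y-\theta|^2\le I(y,\theta)\le C|y-\theta|^2,\qquad
\big|\sqrt{I(y,\theta)}-\sqrt{I(y',\theta)}\big|\le C|y-y'|,\label{quad}\\
P_\mu\{|Y_u-\mu|>x\text{ for some }u\ge t\}\le Ce^{-ctx^2}\qquad(0<x\le1),\label{max}\\
\sup_{x\in\R^k}P_y\{|tY_t-x|\le1\}\le Ct^{-k/2},\label{conc}\\
P_\theta(E)\ge P_\mu(E)^p\,e^{-Ct|\mu-\theta|^2}\qquad(E\in\cF_t).\label{holder}
\end{gather}
The last inequality also holds for $t=0$.
\end{lemma}

\begin{proof}
The gradient of $I(\cdot,\theta)$ at $y$ is $\eta_y-\eta_\theta$. Its Hessian is the inverse covariance matrix, which is bounded above and below on $K$. This gives the quadratic bounds and $|\eta_y-\eta_\theta|\le C|y-\theta|$. Hence the gradient of $\sqrt{I(\cdot,\theta)}$ is bounded, which proves \eqref{quad}.

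Each coordinate of $X_1-\mu$ has log moment generating function at most $Cv^2$ for $|v|\le c$, uniformly on $K$. Apply the maximal inequality to the corresponding exponential supermartingales, with $|v|$ a small multiple of $x$. This gives \eqref{max}.

Esseen's inequality \cite[Lemma 7.17]{TV} states that, for each $r>0$ and each random vector $S$ in $\R^k$,
\[
\sup_xP\{|S-x|\le1\}\le C_{k,r}\int_{|v|\le r}|\E e^{iv\cdot S}|\,dv .
\]
On $K$ the covariance is bounded below and the third moments are bounded. So $|\E_ye^{iv\cdot X_1}|\le e^{-c|v|^2}$ for $|v|\le r$ if $r$ is small, and \eqref{conc} follows.

Finally, let $L=dP_\mu/dP_\theta$ on $\cF_t$ and $p'=p/(p-1)$. For large $p$, the points $\eta_\theta+p'(\eta_\mu-\eta_\theta)$ stay in a fixed compact convex subset of the natural parameter space. Taylor's formula then gives $\ln\E_\theta L^{p'}\le Ct|\mu-\theta|^2$, and H\"older's inequality yields \eqref{holder}.
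\end{proof}

\begin{lemma}\label{local}
Inequality \eqref{tail} holds. Moreover, for every cube $Q\subseteq K$ of side at least $c/t$,
\begin{equation}\label{cube}
P_\theta\{Y_t\in Q\}\le C\int_Qt^{k/2}e^{-tI(y,\theta)}\,dy .
\end{equation}
\end{lemma}

\begin{proof}
Let $B\subseteq K$ be a Borel set of diameter at most $C/t$, and let $y\in B$. On $B$, the functions $tI(\cdot,\theta)$ and $tI(\cdot,y)$ vary by at most a constant. By \eqref{LR} and \eqref{conc},
\[
P_\theta\{Y_t\in B\}\le Ct^{-k/2}e^{-tI(y,\theta)}.
\]
Splitting $Q$ into cubes with sides between $c/t$ and $2c/t$ gives \eqref{cube}.

For \eqref{tail}, take a maximal $1/t$-separated subset of $\{y\in K:tI(y,\theta)\ge\beta\}$. By \eqref{quad}, at most $C(vt)^{k/2}$ of its points have $tI(y,\theta)\le v$, for $v\ge1$. The probability is therefore at most $C\sum_{j\ge0}(\beta+j+1)^{k/2}e^{-\beta-j}$.
\end{proof}

\begin{lemma}\label{cell}
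Let $f$ be $I(\cdot,\theta)$ or the maximum of two such functions, and let $1\le\lambda\le2$. If a cell $Q$ with profile value $n$ satisfies $\int_Qn^{k/2}e^{-nf/\lambda}\le\delta$, then $n\ge cb$ and
\begin{equation}\label{margin}
nf/\lambda\ \ge\ b-\tfrac k2\ln b-C\ \ge\ b/2\qquad\text{on the closure of }Q.
\end{equation}
Moreover, if $n$ is a stage size and $nx\ge b/2$, then
\begin{equation}\label{geom}
\sum_{\ell:\,t_\ell\ge n}t_\ell^{k/2}e^{-t_\ell x}\le Cn^{k/2}e^{-nx}.
\end{equation}
\end{lemma}

\begin{proof}
The volume of $Q$ is at least $(bn)^{-k/2}$, so $\sup_Qnf/\lambda\ge b-\frac k2\ln b$. By \eqref{quad}, $\sqrt{nf}$ varies by at most $C/\sqrt b$ on $Q$. This gives \eqref{margin}, and $n\ge cb$ follows because $f$ is bounded.

The $j$th stage size after $n$ is $n(1+v)$ with $v\ge j/b$. The corresponding term in \eqref{geom} is at most $e^{(k-b)v/2}\le e^{-j/4}$ times the first term.
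\end{proof}

\section{Proof of Theorem \ref{main}}\label{appmain}

\subsection{Proof of Part (i)}

Let $\cK\le\delta$ and fix $\theta$. Lemma \ref{cell} applies to every cell of $W_\theta$. Hence
\begin{equation}\label{bonf}
\sum_\ell\int_{W_\theta\cap\{n\le t_\ell\}}t_\ell^{k/2}e^{-t_\ell I(y,\theta)}\,dy\le C\cK .
\end{equation}
These cells have $n\ge cb$, so their sides are at least $c/n$. By \eqref{cube} and \eqref{bonf}, the probability of a wrong decision is at most
\[
\sum_\ell P_\theta\{Y_{t_\ell}\in W_\theta,\ n(Y_{t_\ell})\le t_\ell\}\le C_0\cK .
\]
Sampling continues beyond $t_\ell$ only if $n(Y_{t_\ell})>t_\ell$. This gives the bound $S_n(\mu)$. \qed

\subsection{A Stronger Form of Part (ii)}

\begin{lemma}\label{key}
Let $(N,Z)$ be $\delta$-valid, let $0\le a\le b$, and put $\lambda=1+a/b$. There is a design such that
\begin{gather}
\int_{W_\theta}n(y)^{k/2}e^{-n(y)I(y,\theta)/\lambda}\,dy\le\delta\qquad\text{for all }\theta\in\Theta,\label{strong}\\
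S_n(\mu)\le\Big(1+\frac{C(1+a)}b\Big)\E_\mu N\qquad\text{for all }\mu\in\Theta .\label{asn}
\end{gather}
\end{lemma}

By \eqref{margin}, such a design has $nI-nI/\lambda=(a/b)\,nI/\lambda\ge a/2$ on $W_\theta$. Therefore
\begin{equation}\label{gain}
\cK\le\delta e^{-a/2},
\end{equation}
and part (ii) follows by taking $a=2\ln C_0$.

The rest of this appendix proves Lemma \ref{key}. We first record places where the given scheme stops with appreciable probability. Each record is a \emph{seed} $(y_i,m_i,z_i)$, consisting of a point, a time and a decision. We then build a design from cones around the seeds. Finally, we show that the sample path enters a cone soon after time $N$ and stays there. The order of the requirement is used only in the following lemma.

\begin{lemma}\label{cons}
Let $E\subseteq\{N<\infty\}$ be an event with $P_y(E)>0$. There is a decision $z$ such that
\[
P_y(E\cap\{\theta\notin A_Z\})\ge P_y(E)/h\qquad\text{whenever $z$ is wrong for }\theta .
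\]
\end{lemma}

\begin{proof}
Let $B$ be the set of $\theta$ for which the inequality fails. Given at most $h$ points of $B$, the union bound shows that $Z$ is correct for all of them with positive probability. So $B$ is acceptable, and we take $z$ with $B\subseteq A_z$.
\end{proof}

We call such a $z$ a \emph{consensus} for $(y,E)$.

\subsection{Construction of the Seeds}

We construct countably many seeds, with each $y_i$ within distance $r_0/2$ of $\Theta$, such that
\begin{equation}\label{seed}
\sum_{i:\ z_i\text{ wrong for }\theta}e^{-m_iI(y_i,\theta)}\le Cb^{k/2}\delta\qquad\text{for all }\theta\in\Theta .
\end{equation}

\paragraph{Fine seeds.}
Let $q\ge0$ and $0\le j\le b/4$ be integers. Let $Q$ be a dyadic cube of side $s(2^q)$ that meets the closed $r_0/4$-neighborhood of $\Theta$, and let $y$ be its center. The diameter of $Q$ is at most $r_0/4$ when $\delta_0$ is small. Let $\tau$ be the least integer in $[2^q,2^{q+1})$ for which
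\[
E=\{2^q\le N\le\tau,\ Y_N\in Q\}\quad\text{satisfies}\quad P_y(E)\ge e^{-j}b^{-k/2}.
\]
If there is no such integer, then $(q,Q,j)$ produces no seed. Otherwise let $z$ be a consensus for $(y,E)$.

Suppose that $z$ is wrong for $\theta$, and write $I^*=\sup_QI(\cdot,\theta)$. By \eqref{LR},
\[
P_\theta(E\cap\{\theta\notin A_Z\})\ge h^{-1}e^{-j}b^{-k/2}e^{-\tau I^*}.
\]
For fixed $j$, the events $E$ belonging to different pairs $(q,Q)$ are disjoint. Validity of the scheme thus gives
\begin{equation}\label{level}
\sum_{(q,Q):\ z\text{ wrong for }\theta}e^{-\tau I^*}\le h\,e^jb^{k/2}\delta .
\end{equation}
In particular, each term has $\tau I^*\ge2b/3$. By \eqref{quad}, $\sqrt{\tau I^*}-\sqrt{\tau I(y,\theta)}\le C/\sqrt b$. It follows that
\[
\tau I(y,\theta)\ge b/2,\qquad I^*\le(1+C_2/b)\,I(y,\theta)
\]
for a constant $C_2$. The seed of \emph{level} $j$ attached to $(q,Q)$ is $(y,m,z)$, where
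\[
m=\Big(1+\frac{C_2+4j}{b}\Big)\tau\le3\tau .
\]
Then $mI(y,\theta)\ge\tau I^*+2j$. Multiplying \eqref{level} by $e^{-2j}$ and summing over $j$ proves \eqref{seed} for the fine seeds.

The scheme usually stops at or after the time $\tau$ of a seed of low level. Let $O_q$ be the event that $2^q\le N<2^{q+1}$ and $Y_N$ is within distance $r_0/4$ of $\Theta$. On $O_q$, let $Q$ be the cube of side $s(2^q)$ containing $Y_N$. Let $J$ be the least level at which $(q,Q)$ has a seed with $\tau\le N$, with $J=\infty$ if there is none. For a fixed cube $Q$ with center $y$, the definition of $\tau$ gives
\[
P_y(O_q\cap\{Y_N\in Q,\ J>j\})\le e^{-j}b^{-k/2}\qquad(0\le j\le b/4).
\]
On this event, \eqref{LR} and \eqref{quad} give $dP_\mu/dP_y\le C\exp(-c2^q|y-\mu|^2)$. The centers lie on a lattice of spacing at least $(b2^q)^{-1/2}$, so these bounds sum over $Q$ to at most $Cb^{k/2}$. Hence
\begin{equation}\label{J}
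P_\mu(O_q\cap\{J>j\})\le Ce^{-j}\qquad(\mu\in\Theta,\ 0\le j\le b/4).
\end{equation}

\paragraph{Coarse seeds.}
The law of $N$ may be spread over arbitrarily many values of $q$, so \eqref{J} is not enough. For $\mu\in\Theta$, let $m(\mu)$ be the least $2^q$, $q\ge0$, with $P_\mu\{N\le2^q\}\ge1/b$. Put $m(\mu)=\infty$ if there is none. For each $q$, choose a maximal $2^{-q/2}$-separated subset of $\{\mu:m(\mu)=2^q\}$. For each chosen point $y$, let $z$ be a consensus for $(y,\{N\le2^q\})$.

Suppose that $z$ is wrong for $\theta$, and put $x=2^q|y-\theta|^2$. We have $P_y\{N\le2^q,\ \theta\notin A_Z\}\ge1/(hb)$. So \eqref{holder} gives $\delta\ge(hb)^{-p}e^{-Cx}$, and hence $x\ge cb$. Applying \eqref{holder} at time $\lfloor2^q/x\rfloor$ gives
\[
P_y\{N\le2^q/x,\ \theta\notin A_Z\}\le(C\delta)^{1/p}\le\frac1{2hb}.
\]
Thus $P_y\{2^q/x<N\le2^q,\ \theta\notin A_Z\}\ge1/(2hb)$. A third application of \eqref{holder} yields
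\[
w_q(\theta):=\E_\theta\big[2^{-q}N;\ N\le2^q,\ \theta\notin A_Z\big]\ \ge\ x^{-1}(2hb)^{-p}e^{-Cx}\ \ge\ e^{-C_3x}.
\]
By \eqref{quad} there is an integer constant $\Lambda$ with $\Lambda2^qI(y,\theta)\ge(C_3+1)x$. The coarse seed is $(y,\Lambda2^q,z)$. Its term in \eqref{seed} is at most $w_q(\theta)e^{-x}$. For fixed $q$, the factors $e^{-x}$ have a bounded sum because the points are separated. Also $\sum_qw_q(\theta)\le2\delta$. This proves \eqref{seed} for the coarse seeds.

Every decision is wrong for some $\theta$, and $\Theta$ is bounded. So the inequality $x\ge cb$ also shows that
\begin{equation}\label{mlow}
m(\mu)\ge cb\qquad\text{for all }\mu\in\Theta .
\end{equation}

\subsection{Construction of the Design}

By \eqref{seed}, $m_iI(y_i,\theta)\ge b/2$ whenever $z_i$ is wrong for $\theta$. In particular, $m_i\ge cb$ for every seed. For a small constant $\kappa$, put
\[
x_i(y)=\kappa^{-1}\sqrt{m_i/b}\;|y-y_i| .
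\]
Let $C_4$ be a large constant. For each $i$ and each $y$ with $x_i(y)\le1$, let $t$ be the first stage size that is at least
\[
(1+C_4/b)\,\lambda m_i\,(1+x_i(y)).
\]
We say that seed $i$ \emph{marks}, at time $t$, the dyadic cube of side $s(t)$ containing $y$. Here $m_i\le t\le5m_i$. All marked cubes lie in $K$ if $\kappa$ and $\delta_0$ are small.

Let $n(y)$ be the earliest time at which a cube containing $y$ is marked, and let $n(y)=\infty$ if there is none. Since $s(t)$ is nonincreasing, a marked cube is either inside or disjoint from each cube marked earlier. So $n$ is a profile. Assign each cell to one seed that marked it at that time, and give it the decision of that seed. Because $m_i\ge cb$, rounding up to a stage size costs a factor of at most $1+C/b$. Thus
\begin{equation}\label{cone}
n(y)\le(1+C/b)\,\lambda m_i\,(1+x_i(y))\qquad\text{whenever }x_i(y)\le1 .
\end{equation}

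We now verify \eqref{strong}. Let $z_i$ be wrong for $\theta$, let $y$ lie in a cell assigned to $i$, and write $x=x_i(y)$ and $I_i=I(y_i,\theta)$. The function $x_i$ varies by at most $C/b$ on the cell. Hence $x\le2$ and
\[
n(y)/\lambda\ge(1+C_4/b)(1+x-C/b)\,m_i ,
\]
where $C$ does not depend on $C_4$. By \eqref{quad} and $m_iI_i\ge b/2$, for small $\kappa$ we have
\[
\sqrt{I(y,\theta)}\ \ge\ \sqrt{I_i}-C\kappa x\sqrt{b/m_i}\ \ge\ (1-x/20)\sqrt{I_i}.
\]
Combining these bounds, for large $C_4$ we obtain
\[
\frac{n(y)I(y,\theta)}{\lambda}\ \ge\ \Big(1+\frac x2+\frac{C_4}{4b}\Big)m_iI_i\ \ge\ m_iI_i+\frac{bx}4+\frac{C_4}8 .
\]
So the cells assigned to $i$ contribute to the integral in \eqref{strong} at most
\[
(5m_i)^{k/2}e^{-m_iI_i-C_4/8}\int_{\R^k}e^{-bx_i(y)/4}\,dy\ \le\ Ce^{-C_4/8}\,b^{-k/2}e^{-m_iI_i}.
\]
By \eqref{seed}, the total is at most $Ce^{-C_4/8}\delta$. This is at most $\delta$ for large $C_4$.

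\subsection{The Expected Sample Size}

Fix $\mu\in\Theta$ with $\E_\mu N<\infty$, and write $m=m(\mu)$, which is finite. By \eqref{mlow} and the minimality of $m$,
\begin{equation}\label{early}
P_\mu\{N\le m/2\}<1/b,\qquad\text{so that}\qquad\E_\mu N\ge m/4 .
\end{equation}
Let $R$ be the least positive integer such that $n(Y_t)\le t$ for all $t\ge R$. The first stage size that is at least $R$ does not exceed $(1+1/b)R$. Hence $S_n(\mu)\le(1+1/b)\E_\mu R$. By \eqref{early}, the bound \eqref{asn} will follow from
\begin{equation}\label{goal}
\E_\mu(R-N)^+\le C(1+a)\,m/b .
\end{equation}

Put $r=\gamma\sqrt{b/m}$, where $\gamma$ is a small constant. By \eqref{mlow} we may assume $r\le\min\{1,r_0/4\}$. Let $V$ be the last $t$ with $|Y_t-\mu|>r$, with $V=0$ if there is none. By \eqref{max},
\begin{equation}\label{V}
P_\mu\{V\ge t\}\le Ce^{-ctb/m},\qquad\E_\mu V\le Cm/b .
\end{equation}
There is a coarse seed with $m_i=\Lambda m$ and $|y_i-\mu|\le m^{-1/2}$. For small $\gamma$ and $\delta_0$, \eqref{cone} then gives $n(y)\le5\Lambda m$ whenever $|y-\mu|\le r$. Hence
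\[
R\le\max\{5\Lambda m,\ V+1\}.
\]
Let $G=\{V<m/2\}$. By \eqref{V} and the Cauchy--Schwarz inequality, $\E_\mu[R;G^c]\le Cme^{-cb}$. On $G$ we have $R\le5\Lambda m$. So, within $G$, the event $\{N\ge5\Lambda m\}$ contributes nothing to \eqref{goal}, and the event $\{N\le m/2\}$ contributes at most $Cm/b$.

It remains to treat $G'=G\cap\{m/2<N<5\Lambda m\}$. This event is covered by a bounded number of the events $O_q$. By \eqref{J},
\begin{equation}\label{J2}
P_\mu(G'\cap\{J=\infty\})\le Ce^{-b/4},\qquad\E_\mu[J;\ G'\cap\{J<\infty\}]\le C .
\end{equation}
The part with $J=\infty$ thus contributes at most $Cme^{-b/4}$. On $G'\cap\{J<\infty\}$ there is a fine seed with
\[
|y_i-Y_N|\le\frac C{\sqrt{bm}},\qquad m_i\le\Big(1+\frac{C_2+4J}b\Big)N\le15\Lambda m .
\]
For $t\ge N$ we have $|Y_t-Y_N|\le2r$. So $x_i(Y_t)\le1$ if $\gamma$ and $\delta_0$ are small, and \eqref{cone} gives
\begin{equation}\label{after}
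n(Y_t)\le N+C(1+a+J)\frac mb+C_5\,m\sqrt{\frac mb}\;|Y_t-Y_N| ,
\end{equation}
where $C_5$ does not depend on $\gamma$.

Let $Y'_u$ be the mean of the $u$ observations after time $N$. Let $V'$ be the last $u$ with $|Y'_u-\mu|>r$, or $0$ if there is none. By the strong Markov property, $V'$ has the law of $V$. If $t=N+u$ with $u>V'$, then
\[
|Y_t-Y_N|=\frac ut\,|Y'_u-Y_N|\le\frac{4ur}m .
\]
The last term of \eqref{after} is then at most $4C_5\gamma u$, which is at most $u/2$ for $\gamma\le1/(8C_5)$. Consequently $n(Y_t)\le t$ as soon as $u>V'$ and $u\ge2C(1+a+J)m/b$. On $G'\cap\{J<\infty\}$ we therefore have
\[
R-N\le C(1+a+J)\,m/b+V'+1 .
\]
Taking expectations and using \eqref{mlow}, \eqref{V} and \eqref{J2} proves \eqref{goal}. This establishes Lemma \ref{key} and Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{pair}}\label{apppair}

Every decision is wrong for at least one member of an incompatible pair. So $\cP\le2\cK$ for every design, and the converse assertion follows from Lemma \ref{key} and \eqref{gain}.

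Now let $\cP\le\delta$. An incompatible pair exists because $\Theta$ is not acceptable. For each such pair, Lemma \ref{cell} applies to every cell with $f=\max\{I(\cdot,\theta),I(\cdot,\theta')\}$. When the rule stops at time $t$, round $Y_t$ to a nearest point $\tilde y$ of a fixed finite $1/t$-net of $K$. Put
\[
B=\{\theta\in\Theta:\ I(\tilde y,\theta)<I(\tilde y,\theta')\text{ for every $\theta'$ incompatible with }\theta\}.
\]
No two points of $B$ are incompatible, so $B$ is acceptable. Report a decision $z$ with $B\subseteq A_z$.

Fix $\theta$. For $\theta'$ incompatible with $\theta$, let $E_{\theta'}$ be the event that the rule stops with $I(\tilde y,\theta')\le I(\tilde y,\theta)$. A wrong decision implies one of these events. At stage size $t$, split the cells of $\{n\le t\}$ into intervals of length comparable to $1/t$. On each interval in which $E_{\theta'}$ can occur, $tI(\cdot,\theta)\ge tf-C$. By \eqref{cube} and \eqref{geom},
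\[
P_\theta(E_{\theta'})\le C\sum_\ell\int_{\{n\le t_\ell\}}\sqrt{t_\ell}\,e^{-t_\ell f(y)}\,dy\le C\cP .
\]
The function $I(y,\theta)-I(y,\theta')$ is affine in $y$ with slope $\eta_{\theta'}-\eta_\theta$. For $\theta'>\theta$, the event $E_{\theta'}$ thus says that $\tilde y$ lies in a right half-line. These events are nested, so their union also has probability at most $C\cP$. The same holds for $\theta'<\theta$. \qed

\section{Proof of Corollary \ref{rel}}\label{apprel}

Take $K=[-1,2]$ and $r_0=1$, so that all constants are absolute. Here $I(y,\theta)=(y-\theta)^2/2$. A pair with midpoint $y_0$ is incompatible exactly when half its gap exceeds $\eps y_0$. Put $B=b+\ln\ln(1/\rho)$, and let $\xi$ be standard normal. We use the fact that $\sqrt t\,Y_t$ has the law of $\mu\sqrt t+\xi$, together with
\begin{equation}\label{sum}
x\le1+\sum_{\ell:\,t_\ell<x}(t_{\ell+1}-t_\ell)\le(1+1/b)x+1\qquad(x\ge0).
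\end{equation}
In particular, the events $\{|Y_{t_\ell}-\mu|>\mu/2\}$ contribute at most $C/\mu^2$ to a sum of the form \eqref{S}.

\paragraph{Upper bound.}
Let $\beta\ge b$ and $\alpha^2=2\beta/\eps^2$. Let $n(y)$ be the least stage size $t$ such that the dyadic interval of length $s(t)$ containing $y$ lies in $[\rho/4,2]\cap[\alpha/\sqrt t,\infty)$. This is a profile. It satisfies $n(y)\ge\alpha^2/y^2$, and on $[\rho/2,3/2]$ it satisfies $n(y)\le\alpha_1^2/y^2$ with $\alpha_1=(1+C/b)\alpha$. By \eqref{sum},
\[
S_n(\mu)\le\frac{(1+1/b)\,\E(\alpha_1-\xi)^2+C}{\mu^2}\le\Big(1+\frac Cb\Big)\frac{\alpha^2}{\mu^2}.
\]

The farther member of an incompatible pair is at distance at least $\eps y_0+|y-y_0|\ge\eps y$ from $y$. So the integrand of $\cP$ is decreasing in $n$ for $n\ge\alpha^2/y^2$. Substituting $v=y_0/y$ gives
\[
\cP\le\int_{\rho/2}^\infty\frac\alpha v\,\exp\Big(-\frac{\alpha^2}2\big(\eps v+|1-v|\big)^2\Big)dv .
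\]
Since $\eps v+|1-v|\ge\eps+|1-v|/2$, the exponential is at most $\exp(-\beta-\alpha^2(1-v)^2/8)$. The range $v\ge\alpha^{-2}$ therefore contributes at most $Ce^{-\beta}$. For $v<\alpha^{-2}$ the exponential is at most $e^{1-\alpha^2/2}$. Hence
\[
\cP\le Ce^{-\beta}+C\alpha e^{-\alpha^2/2}\ln(1/\rho).
\]
This is at most $\delta/C_0$ for $\beta=(1+C'\ln b/b)\max\{b,\eps^2B\}$ with $C'$ large, because $B\ln b/b\ge\ln B$. Theorem \ref{pair} gives the upper bound.

\paragraph{Lower bound.}
Given a valid scheme, take the profile from Theorem \ref{pair}. Suppose that $n(y)\ge\alpha^2/y^2$ on $[\mu/2,3\mu/2]$ for some $\alpha>0$ and $\mu\in\Theta$. By \eqref{sum} and Jensen's inequality,
\[
\mu^2S_n(\mu)\ge\E\big[((\alpha-\xi)^+)^2\big]-C\ge\alpha^2-C .
\]
By \eqref{dom}, it suffices to find such $\mu$ and $\alpha$ for each of the two terms in the maximum.

First take $\mu=0.3$. For $y\in[\mu/2,3\mu/2]$, apply \eqref{margin} to the pair $(1\pm\eps')y$ and let $\eps'\downarrow\eps$. This gives $n(y)\eps^2y^2/2\ge b-C\ln b$, as needed for the first term.

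For the second term we may assume $\eps^2B>b$, so that $\ln\ln(1/\rho)>3b$. The pair $\{\rho,4\rho\}$ is incompatible. Therefore $n(y)y^2\ge b$ for $y\ge4\rho$ by \eqref{margin}, and
\[
\int_{\{y\ge4\rho,\ n<\infty\}}\sqrt n\,e^{-ny^2/2}\,dy\le\delta .
\]
The interval $[4\rho,1]$ contains at least $c\ln(1/\rho)$ disjoint intervals $[\mu/4,2\mu]$. On one of them the integral is at most $Ce^{-B}$. A cell containing a point $y\in[\mu/2,3\mu/2]$ has length between $(bn(y))^{-1/2}$ and $2y/b$, so it lies in that interval. Hence
\[
b^{-1/2}\exp\{-(1+C/b)\,n(y)y^2/2\}\le Ce^{-B}.
\]
It follows that $n(y)y^2/2\ge(1-C\ln b/b)B$ on $[\mu/2,3\mu/2]$. \qed

\section{Proof of Theorem \ref{cdf}}\label{appcdf}

Take the design of Lemma \ref{key} with $a$ a large constant, and use its decisions as the list. Fix $\theta$ and $t=t_\ell$. The set $W_\theta\cap\{n\le t\}$ is a finite union of cells. By \eqref{margin}, none of them has $\theta$ in its closure. Let $Q$ be the rightmost of these cells to the left of $\theta$, let $y$ be its right endpoint, and put $\delta^-_\ell(\theta)=F_\ell(y,\theta)$. If there is no such cell, put $\delta^-_\ell(\theta)=0$. Define $\delta_\ell^+(\theta)$ symmetrically.

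Let $\Delta=\theta-y$ and $\zeta=\eta_\theta-\eta_y$, so that $c\Delta\le\zeta\le C$. A change of measure and \eqref{conc} give
\[
F_\ell(y,\theta)=e^{-tI(y,\theta)}\,\E_y\big[e^{\zeta t(Y_t-y)};\ Y_t\le y\big]
\le\frac{Ce^{-tI(y,\theta)}}{\sqrt t}\sum_{j\ge0}e^{-\zeta j}\le\frac{Ce^{-tI(y,\theta)}}{\Delta\sqrt t}.
\]
By \eqref{margin}, $t\Delta^2\ge cb$. So $Q$ has length at least $1/\sqrt{bt}\ge c/(t\Delta)$. On the part of $Q$ within $c/(t\Delta)$ of $y$, we have $tI(\cdot,\theta)\le tI(y,\theta)+C$. Therefore
\[
\delta^-_\ell(\theta)\le C\int_Q\sqrt t\,e^{-tI(x,\theta)}\,dx ,
\]
and likewise for $\delta^+_\ell(\theta)$. By \eqref{bonf} and \eqref{gain}, the sum in \eqref{spend} is at most $C\delta e^{-a/2}\le\delta$.

Suppose that the design stops at stage $\ell$ with decision $z$. If $z$ is wrong for $\theta$, then $Y_{t_\ell}\in W_\theta\cap\{n\le t_\ell\}$, and so $\theta\notin\cC_\ell$. Thus $\cC_\ell\subseteq A_z$. The inclusion rule stops no later than the design, and \eqref{asn} completes the proof. \qed

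\section{Proof of Theorem \ref{ld}}\label{appld}

Take the design of Lemma \ref{key} with $a=C'\ln b$, where $C'$ is a large constant. Put
\[
\beta_\ell(\theta)=t_\ell\inf\{I(y,\theta):\ y\in W_\theta,\ n(y)\le t_\ell\}.
\]
As in Appendix \ref{appcdf}, the inclusion rule stops no later than the design. It remains to check \eqref{spend2}.

For a cell $Q\subseteq W_\theta$, put $u_Q=\inf_QnI(\cdot,\theta)$. By \eqref{margin} and \eqref{quad}, $u_Q\ge b/2$ and $nI(\cdot,\theta)\le(1+C/b)u_Q$ on $Q$. By \eqref{geom},
\[
\sum_\ell\beta_\ell(\theta)^{k/2}e^{-\beta_\ell(\theta)}\le C\sum_Qu_Q^{k/2}e^{-u_Q}.
\]
Since $(1+C/b)/\lambda\le1-a/(3b)$, inequality \eqref{strong} gives
\[
\sum_Qb^{-k/2}e^{-u_Q}\,e^{au_Q/(3b)}\le\delta .
\]
For large $C'$, the ratio $(bu)^{k/2}e^{-au/(3b)}$ tends to zero as $b\to\infty$, uniformly in $u\ge b/2$. This proves \eqref{spend2}. \qed

\section{Proof of Theorem \ref{const}}\label{appconst}

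By \eqref{quad}, the square roots of the functions $y\mapsto\inf_{\theta\in\Theta\setminus A_z}I(y,\theta)$ are uniformly Lipschitz on $K$. Hence $\sqrt H$ is Lipschitz. These functions also have a countable subfamily that is dense in the uniform norm, so the rule needs only a countable list of decisions.

For (i), take the design of Lemma \ref{key} with $a=2u+C'$, where $C'$ is a large constant. By \eqref{margin}, wherever $n(y)<\infty$ we have
\[
n(y)H(y)\ge\Big(1+\frac ab\Big)\Big(b-\frac k2\ln b-C\Big)\ge b-\frac k2\ln b-C+\frac a2>\beta .
\]
So $T_\beta$ is no later than the stopping time of the design, and \eqref{asn} applies.

For (ii), note that $H(y)\ge c\,\mathrm{dist}(y,\Theta)^2$. Together with the Lipschitz property of $\sqrt H$, this gives $H\ge cd$ on $K$. A decision made at time $t$ that is wrong for $\theta$ therefore requires $tI(Y_t,\theta)\ge\max\{\beta,cdt\}$. There are at most $Cb\ln(b/d)$ stages with $cdt_\ell<\beta$. Apply \eqref{tail} at every stage, and use \eqref{geom} to sum over the remaining ones. The error probability is at most
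\[
Cb\ln(b/d)\,\beta^{k/2}e^{-\beta}\ \le\ Cb^{k+1}\ln(b/d)\,e^{-u}\delta\ \le\ \frac{C\ln b}{b}\,\delta\ \le\ \delta .
\]
This proves (ii). \qed

\end{document}
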